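\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathsf{E}}

\title{Capacity of the Degraded Half-Duplex Relay Channel\\ with Finitely Many Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete memoryless half-duplex relay channel with a physically degraded broadcast component is studied under a limit on the number of blocks. Time is cut into $B$ blocks of arbitrary lengths, and the relay must choose its symbols and its listen-transmit schedule for each block before that block begins. The capacity $C_B$ under this restriction is determined for every $B$. The known block Markov code falls short of the unrestricted capacity $C$ by $C/B$. It is shown that the supremum of $C-C_B$ over all such channels is asymptotic to $c/B^2$ as $B\to\infty$, where $c=8\pi^2\max_{s>0}s^{-1}\ln^2(1+s)$ nats, or about $73.8$ bits. Thus the loss can be made quadratically small, uniformly in the channel, and no $B$-block code improves on this order or constant in the worst case. For deterministic schedules, it is shown that managing flows across separately coded broadcast and multiple access components does not always achieve capacity, contrary to an earlier claim. In the worst case it achieves exactly three quarters of the deterministic-schedule capacity.
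\end{abstract}

\section{Introduction}
A half-duplex relay has to divide its time between listening and transmitting. If the division is fixed in advance, decode-forward relaying needs only one listening period and one transmitting period \cite{Host05}. Higher rates are possible when the schedule depends on the message, as observed in \cite{Kramer04}. Vijayakumaran, Wong, and Lok \cite{VWL} found the resulting capacity $C$ when the broadcast component of the channel is physically degraded. Their code adapts the block Markov technique of \cite{Cover79}. It sends $B-1$ messages in $B$ blocks of equal length and so loses $C/B$. They also noted that a deterministic schedule loses at most one bit on any such channel. Explicit codes with message-dependent schedules are given for noiseless cascades in \cite{Lutz} and for two-hop channels in \cite{Zlatanov}, where one block in $B$ is again lost. The effect of this loss on error exponents is examined in \cite{Tan}.

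In this paper, we ask how small the loss can be made by any code with $B$ blocks. We treat physically degraded half-duplex channels with finite alphabets and no cost constraints. We first find the $B$-block capacity $C_B$. Our main result is that
\begin{equation}
\lim_{B\to\infty}B^2\sup_{\text{channels}}(C-C_B)=2\pi^2\kappa^2\ \text{nats},
\qquad
\kappa=\max_{s>0}\frac{2\ln(1+s)}{\sqrt s}=1.609\ldots
\label{eqn:main}
\end{equation}
The upper bound in (\ref{eqn:main}) is independent of the channel, like the one-bit bound, and it decays faster than $C/B$. The lower bound comes from an explicit family of channels. Under a smoothness condition we also find the limit of $B^2(C-C_B)$ for an individual channel. Finally, we show that the flow-oriented method proposed in \cite{VWL} for deterministic schedules can lose one quarter of the rate claimed for it, and never loses more.

Several ingredients are borrowed. The code uses partial decoding \cite{Cover79} with a buffer at the relay, and the outer bound uses cuts in a time-expanded network, as in \cite{ADT}. Our count of blocks resembles the count of iterations of a map near a tangency \cite{Pomeau}. An inverse-square law in the number of rounds is known in a different setting, the information complexity of the AND function \cite{BGPW}. We know of no earlier determination of $C_B$ or of its worst-case gap.

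\section{A Model for Relaying with Finitely Many Blocks}
All logarithms are natural unless a rate is stated in bits.

\subsection{The degraded half-duplex channel}
We use the model of \cite{VWL}, in which all alphabets are finite. The source input is $X_1$, the destination output is $Y$, and the relay output is $Y_1$. The relay input is $V=(X_2,X_3)$, where the state $X_3\in\{l,t\}$ indicates listening or transmitting. In state $l$, the symbol $X_2$ equals a fixed quiet symbol, and the outputs follow the degraded broadcast (BC) law $p_l(y_1|x_1)p_l(y|y_1)$. In state $t$, the relay output is erased, and $Y$ follows the multiple access (MA) law $p_t(y|x_1,x_2)$. The word \emph{channel} refers to this model until Section~\ref{sec:other}.

For a probability mass function (pmf) $p(x_1,v)$ with listening probability $\alpha=p(X_3=l)$, let
\begin{align*}
d(p)&=I(X_1;Y|V),\\
r(p)&=\alpha\,[I(X_1;Y_1|X_3=l)-I(X_1;Y|X_3=l)],\\
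f(p)&=I(V;Y).
\end{align*}
These are the direct rate, the extra rate received by the relay, and the rate forwarded by the relay. By degradedness and the chain rule,
\[
r\ge0,\qquad d+r=I(X_1;Y,Y_1|V),\qquad d+f=I(X_1,V;Y).
\]
Hence $d$, $d+r$, and $d+f$ are concave in $p$. The capacity found in \cite{VWL} is
\begin{equation}
C=\max_p\,\{d+\min(r,f)\}.
\label{eqn:C}
\end{equation}

\subsection{Codes with $B$ blocks}
A \emph{$B$-block code} of length $n$ has a fixed partition of $\{1,\ldots,n\}$ into $B$ consecutive blocks, some of which may be empty. The source maps a uniformly distributed message $W$ to $X_1^n$. The relay inputs in block $b$ are functions of the relay outputs in blocks $1,\ldots,b-1$. The destination estimates $W$ from $Y^n$. Nothing else is assumed; in particular, the relay need not decode.

Let $C_B$ be the supremum of the rates of $B$-block codes whose average error probability vanishes as $n\to\infty$. Clearly $C_1\le C_2\le\cdots\le C$.

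\section{Outer Bound on the $B$-Block Capacity}
\label{sec:outer}
Fix a code and a block index $k$, and reveal to the destination what the relay hears before block $k$. That is, let $O_i=(Y_i,Y_{1i})$ for times $i$ before block $k$, and $O_i=Y_i$ otherwise. For a reliable sequence of codes of rate $R$, Fano's inequality gives
\[
nR\le\sum_{i=1}^n I(W;O_i|O^{i-1})+o(n).
\]
In blocks $1,\ldots,k$, the input $V_i$ is a function of $O^{i-1}$. Since the channel is memoryless, the $i$th term is then at most $I(X_{1i};O_i|V_i)$. In later blocks it is at most $I(X_{1i},V_i;Y_i)$. Thus the term is bounded by $d+r$ before block $k$, by $d$ in block $k$, and by $d+f$ afterwards, each evaluated at the pmf of $(X_{1i},V_i)$.

Let $\tau_b$ be the fraction of time in block $b$, and let $p_b$ be the input pmf averaged over that block. Write $d_b=d(p_b)$, and similarly $r_b$ and $f_b$. These quantities do not depend on $k$, so concavity yields
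\begin{equation}
C_B\le\max_{\{\tau_b,p_b\}}\bigg\{\sum_{b=1}^B\tau_bd_b+
\min_{1\le k\le B}\Big(\sum_{b<k}\tau_br_b+\sum_{b>k}\tau_bf_b\Big)\bigg\}.
\label{eqn:primal}
\end{equation}

We will mostly use a dual form of this bound. For $0\le\lambda\le\lambda'\le1$, define
\[
\Psi(\lambda,\lambda')=\max_p\,\{d+(1-\lambda')r+\lambda f\}.
\]
This function is continuous and convex. It is nondecreasing in $\lambda$ and nonincreasing in $\lambda'$.

For each $k$, the expression in (\ref{eqn:primal}) is continuous and concave in the joint pmf $\tau_bp_b(x_1,v)$. We may therefore replace $k$ by a distribution on $\{1,\ldots,B\}$ and apply the minimax theorem. If $\lambda_b$ is the probability that $k\le b$, then block $b$ contributes $\tau_b[d_b+(1-\lambda_b)r_b+\lambda_{b-1}f_b]$. The right side of (\ref{eqn:primal}) consequently equals
\begin{equation}
\min_{0=\lambda_0\le\lambda_1\le\cdots\le\lambda_B=1}\ \max_{1\le b\le B}\ \Psi(\lambda_{b-1},\lambda_b).
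\label{eqn:dual}
\end{equation}
We call $\lambda_0,\ldots,\lambda_B$ a \emph{chain} with $B$ steps. The minimax theorem also turns (\ref{eqn:C}) into $C=\min_\lambda\Psi(\lambda,\lambda)$.

\section{Achievability}
\label{sec:ach}
The form of (\ref{eqn:primal}) suggests a relay with a buffer. In block $b$ the buffer can receive $n\tau_br_b$ nats and release $n\tau_bf_b$ nats, but it can release only what arrived in earlier blocks.

Fix $\{\tau_b,p_b\}$, and let $F$ be the minimum over $k$ in (\ref{eqn:primal}). For $0\le k\le B$, put
\[
F_k^{\rm in}=\min\Big\{F,\sum_{b\le k}\tau_br_b\Big\},\qquad
F_k^{\rm out}=\max\Big\{0,F-\sum_{b>k}\tau_bf_b\Big\}.
\]
Both sequences rise from $0$ to $F$. Their $b$th increments are at most $\tau_br_b$ and $\tau_bf_b$, respectively. The definition of $F$ gives
\begin{equation}
F_k^{\rm out}\le F_{k-1}^{\rm in},\qquad 1\le k\le B.
\label{eqn:causal}
\end{equation}

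\subsection{Random Code Construction}
Let $U=X_1$ when $X_3=l$, and let $U$ be a constant otherwise. Then
\[
d=I(U;Y|V)+I(X_1;Y|U,V),\qquad r=I(U;Y_1|V)-I(U;Y|V).
\]
Write $I_b$ for mutual information under $p_b$. Fix $\eta\in(0,1)$, and set $\langle z\rangle=\lfloor n(1-\eta)z/\ln2\rfloor$.

The message consists of a string $w$ of $\langle F\rangle$ bits and, for each $b$, strings $m_b$ and $m_b'$ of $\langle\tau_bI_b(U;Y|V)\rangle$ and $\langle\tau_bI_b(X_1;Y|U,V)\rangle$ bits. Cut $w$ at the positions $\langle F_k^{\rm in}\rangle$ into pieces $w_1^{\rm in},\ldots,w_B^{\rm in}$. Cut it a second time, at the positions $\langle F_k^{\rm out}\rangle$, into pieces $w_1^{\rm out},\ldots,w_B^{\rm out}$.

Block $b$ has length $n\tau_b+O(1)$ and its own superposition codebook, drawn from $p_b$ as follows. Generate independent codewords $\mathbf v_b(w_b^{\rm out})$ from $\prod p_b(v)$. For each of them, generate conditionally independent codewords $\mathbf u_b(w_b^{\rm in},m_b|w_b^{\rm out})$ from $\prod p_b(u|v)$. For each resulting pair, generate conditionally independent codewords $\mathbf x_{1b}(m_b'|w_b^{\rm in},m_b,w_b^{\rm out})$ from $\prod p_b(x_1|u,v)$.

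\subsection{Encoding Scheme}
In block $b$ the source sends the codeword $\mathbf x_{1b}$ selected by the message. By (\ref{eqn:causal}), every bit of $w_b^{\rm out}$ lies in one of $w_1^{\rm in},\ldots,w_{b-1}^{\rm in}$. The relay reads $w_b^{\rm out}$ from its estimates of these pieces and sends the corresponding codeword $\mathbf v_b$, which also specifies its schedule. This is a $B$-block code.

\subsection{Decoding Scheme}
Each step below looks for a unique jointly typical codeword.
\begin{enumerate}
\item After block $b$, the relay knows $\mathbf v_b$ and decodes $(w_b^{\rm in},m_b)$. This pair has at most $n(1-\eta)\tau_bI_b(U;Y_1|V)+O(1)$ nats.
\item After block $b$, the destination decodes $w_b^{\rm out}$, which has at most $n(1-\eta)\tau_bI_b(V;Y)+O(1)$ nats. After block $B$ it therefore knows all of $w$.
\item Knowing $w$, the destination returns to each block $b$. It decodes $m_b$ given $\mathbf v_b$, and then $m_b'$ given $(\mathbf u_b,\mathbf v_b)$.
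\end{enumerate}
In every step, either the string to be decoded is empty, or its rate is asymptotically strictly below the relevant mutual information. Suppose first that the relay always sends the correct codeword. Then the law of large numbers and the packing lemma \cite[Lemma~3.1]{EK} show that each of the finitely many steps fails with vanishing probability. The actual system agrees with this one until the first decoding error, so its error probability vanishes too.

The rate tends to $(1-\eta)(F+\sum_b\tau_bd_b)$. Letting $\eta\to0$ meets the outer bound.

\begin{theorem}
\label{thm:CB}
For every physically degraded half-duplex relay channel with finite alphabets and every $B\ge1$, the capacity $C_B$ equals the right side of (\ref{eqn:primal}), and hence equals (\ref{eqn:dual}).
\end{theorem}

In particular, $C_1=\max_pd$. Also, we may split any $p$ into a listening block of fraction $\alpha$ and a transmitting block of fraction $1-\alpha$, keeping the conditional pmfs given $X_3$. This gives
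\begin{equation}
C_2\ge d+\min\{r,\ f-I(X_3;Y)\}.
\label{eqn:two}
\end{equation}

\section{Finitely vs.\ Infinitely Many Blocks}
\label{sec:upper}
We now bound $C-C_B$ uniformly over all channels. By (\ref{eqn:dual}), it suffices to bound the number of steps in a chain along which $\Psi$ stays below $C$ by a given amount. To do so we vary only the listening probability of an optimal input. Taking $s=4$ in (\ref{eqn:main}) shows that $\kappa\ge\ln5>1.6$, which we use repeatedly.

\subsection{The cost of changing the listening probability}
Let $P_l\ne P_t$ be pmfs on a finite set, and let $0<\alpha<1$. Put
\begin{gather*}
\gamma=\frac{\alpha}{1-\alpha},\qquad P=\alpha P_l+(1-\alpha)P_t,\qquad
D_l=D(P_l\|P),\qquad D_t=D(P_t\|P),\\
g=\alpha D_l+(1-\alpha)D_t,\qquad \rho_0=D_t/g.
\end{gather*}
For $-1\le z\le1/\gamma$, let $P_z$ be the mixture of $P_l$ and $P_t$ that gives weight $\alpha(1+z)$ to $P_l$, and let $K(z)=D(P_z\|P)$. With $z^+=\max(z,0)$, we claim that
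\begin{equation}
g\le\tfrac12\kappa^2\rho_0,\qquad
\gamma\le2\rho_0,\qquad
K(z)\le\tfrac12\kappa^2\rho_0^2z^2(1+\gamma z^+).
\label{eqn:key}
\end{equation}

To prove this, regard $Z=P_l/P-1$ as a random variable under $P$, and let $s=\E Z^2>0$. Then $\E Z=0$, $-1\le Z\le1/\gamma$, and $P_z/P=1+\gamma zZ$. Expanding $\E(Z+1)(1-\gamma Z)\ge0$ and $\E(Z+1)(Z-s)^2\ge0$ gives
\[
\gamma s\le1,\qquad \E Z^3\ge s(s-1).
\]
Jensen's inequality gives $D_l\le\ln\E(1+Z)^2=\ln(1+s)$, so $D_l\le\min\{s,\kappa\sqrt s/2\}$.

The identity
\[
(1+y)\ln(1+y)-y=y^2\int_0^1\frac{1-\nu}{1+\nu y}\,d\nu,\qquad y\ge-1,
\]
shows that $K(z)=\frac12\gamma^2sz^2Q(z)$, where
\[
Q(z)=\E\bigg[\frac{Z^2}{s}\int_0^1\frac{2(1-\nu)}{1+\nu\gamma zZ}\,d\nu\bigg].
\]
The function $Q$ is convex, and $Q(0)=1$. At $z=-1$ and at $z=1/\gamma$ the denominator is at least $1-\nu$, so $Q\le2$ there. Put $\omega=\sqrt{Q(-1)}\le\sqrt2$. By convexity,
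\begin{equation}
Q(z)\le\max(1,\omega^2)\,(1+\gamma z^+).
\label{eqn:Q}
\end{equation}
Since $K(-1)=D_t$, we have $2D_t=\gamma^2s\omega^2$. Jensen's inequality, with the probability weights $Z^2/s$ and $2(1-\nu)$, gives
\begin{equation}
\omega^{-2}\le1-\frac{\gamma\,\E Z^3}{3s}\le1-\frac{\gamma(s-1)}3 .
\label{eqn:omega}
\end{equation}
The second claim in (\ref{eqn:key}) follows, because
\[
\frac{\gamma}{\rho_0}=\alpha+\frac{2(1-\alpha)D_l}{s\omega^2}
\le\alpha+2(1-\alpha)\Big(1+\frac\gamma3\Big)=2-\frac\alpha3 .
\]

For the other two claims, we show that
\begin{equation}
g\sqrt{2/D_t}\ \le\ \frac{(1-\alpha)\kappa}{\omega}+\alpha\omega\sqrt s\ \le\ \kappa\min(1,\omega).
\label{eqn:Gamma}
\end{equation}
The left inequality follows from $D_l\le\kappa\sqrt s/2$ and $2D_t=\gamma^2s\omega^2$. For the right inequality, suppose first that $\omega<1$. Then (\ref{eqn:omega}) forces $s<1$, and the middle expression divided by $\omega$ is at most
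\[
(1-\alpha)\kappa(1+\gamma/3)+\alpha=\kappa-\alpha(2\kappa/3-1)\le\kappa.
\]
Now suppose that $\omega\ge1$, and put $\xi=(1-\alpha)(1-1/\omega)\ge0$. The right inequality becomes $\alpha^2\omega^2s\le\kappa^2(\alpha+\xi)^2$. There are two cases.
\begin{itemize}
\item Let $\omega\le1.2$. By (\ref{eqn:omega}), $\alpha s\le\alpha+3(1-\alpha)(1-\omega^{-2})$. Hence
\[
\alpha^2\omega^2s\le\omega^2\alpha^2+3\omega(\omega+1)\alpha\xi
\le1.44\alpha^2+7.92\alpha\xi\le2.56(\alpha+\xi)^2.
\]
The last step holds because $1.12\alpha^2-2.8\alpha\xi+2.56\xi^2$ is positive definite.
\item Let $1.2\le\omega\le\sqrt2$. The inequality $\omega^3\le10.24(\omega-1)$ holds at both endpoints, and so throughout by convexity. Together with $\gamma s\le1$, it gives
\[
\alpha^2\omega^2s\le\alpha(1-\alpha)\omega^2\le10.24\,\alpha\xi\le2.56(\alpha+\xi)^2.
\]
\end{itemize}
Since $\kappa^2>2.56$, this proves (\ref{eqn:Gamma}). Squaring and rearranging it yields
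\[
\gamma^2s\max(1,\omega^2)\le\kappa^2\rho_0^2.
\]
The left side is at least $2D_t=2g\rho_0$, which gives the first claim in (\ref{eqn:key}). Combining the same inequality with (\ref{eqn:Q}) gives the third.

\subsection{A lower bound on each step}
Fix a channel and $B\ge3$, and suppose that $\epsilon=C-C_B>0$. Let $(p,\lambda_*)$ be a saddle point of $d+(1-\lambda)r+\lambda f$. Thus $p$ attains (\ref{eqn:C}) and also attains $\Psi(\lambda_*,\lambda_*)=C$. In this section $d,r,f,\alpha$ denote the values at $p$.

Since $C>C_1\ge d$, both $r$ and $f$ are positive, and so $0<\alpha<1$. Let $P_l$ and $P_t$ be the pmfs of $Y$ given the two states. Then $g=I(X_3;Y)\le\ln2$. Since $C>C_2$, (\ref{eqn:two}) shows that $g>0$. Hence (\ref{eqn:key}) applies.

Let $p_z$ have listening probability $\alpha(1+z)$ and the same conditional pmfs as $p$ given $X_3$. Put $M=D_t+I(X_2;Y|X_3=t)$. Then $f=\alpha D_l+(1-\alpha)M$, and $M\ge D_t$ implies that
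\[
\rho=M/f\ge\rho_0.
\]
Under $p_z$ we have $I(V;Y)=\E\,D(P_{Y|V}\|P)-K(z)$. Consequently, for some constant $d'$,
\[
d(p_z)=d+zd',\qquad r(p_z)=(1+z)r,\qquad f(p_z)=f+z(f-M)-K(z).
\]

If $\lambda_*$ were $0$, the affine function $d(p_z)+r(p_z)$ would have an interior maximum and would be constant. This would give $C=d(p_{-1})\le C_1$. Hence $\lambda_*>0$, and the saddle point property gives
\[
r\ge f,\qquad (1-\lambda_*)(r-f)=0,\qquad C=d+f.
\]
Stationarity at $z=0$ reads $d'+(1-\lambda_*)r+\lambda_*(f-M)=0$, that is, $d'=\lambda_*M-f$. Inserting $p_z$ into the definition of $\Psi$ and using $r\ge f$, we obtain
\[
\Psi(\lambda,\lambda')\ge C-(1+z)f\cdot(\lambda'-\lambda)-zM(\lambda-\lambda_*)-\lambda K(z).
\]

Take a chain attaining (\ref{eqn:dual}), so that $\Psi\le C-\epsilon$ on each of its steps. Put $u_b=(\lambda_b-\lambda_*)f$ and $\delta_b=u_b-u_{b-1}$. Then, for every $b$ and every $z\in[-1,1/\gamma]$,
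\begin{equation}
(1+z)\delta_b\ge\epsilon-z\rho u_{b-1}-\lambda_{b-1}K(z).
\label{eqn:step}
\end{equation}
Taking $z=0$ shows that $\delta_b>0$. Taking $(b,z)=(1,1/\gamma)$ and $(b,z)=(B,-1)$ shows, respectively, that
\begin{equation}
u_1\ge-\lambda_*\alpha D_l\ge-\min(g,1/e),\qquad u_{B-1}\le D_t/\rho\le g.
\label{eqn:range}
\end{equation}
Here we used $D_l\le\ln(1/\alpha)$. Thus every step except the first and the last lies in $[-g,g]$, however large $C$ is.

\subsection{Counting the steps}
Put $\mu=1/(2\kappa^2)<0.2$ and $\beta=1/(\kappa^2\rho)$. By (\ref{eqn:key}), $\beta g\le1/2$ and $\gamma\beta\le2/\kappa^2<0.8$.

Let $2\le b\le B-1$ and $u\in[u_{b-1},u_b]$. By (\ref{eqn:range}), the choice $z=-\beta u$ is allowed in (\ref{eqn:step}). With (\ref{eqn:key}), it gives
\[
(1-\beta u)\delta_b\ge\epsilon+2\mu u u_{b-1}-\mu u^2\big(1+0.8(-u)^+\big).
\]
If $u\ge0$, then $uu_{b-1}\ge u^2-u\delta_b$, so
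\[
(1-\beta u+2\mu u)\delta_b\ge\epsilon+\mu u^2.
\]
If $u<0$, then $uu_{b-1}\ge u^2$, so
\[
(1-\beta u)\delta_b\ge(1-0.8|u|)(\epsilon+\mu u^2).
\]
In the latter case $1-\beta u\le1.5$ and $1-0.8|u|\ge0.7$, so their ratio is at most $1-\beta u+2|u|$. In both cases, therefore,
\[
\frac1{\delta_b}\le\frac{1-\beta u+2|u|}{\epsilon+\mu u^2}.
\]
Integrate over $[u_{b-1},u_b]$ and sum over $b=2,\ldots,B-1$. The right side is positive on $[-g,g]$, so we may extend the integral to that interval. The odd term then cancels, and we get
\[
B-2\le\int_{-g}^{g}\frac{1+2|u|}{\epsilon+\mu u^2}\,du
\le\frac{\pi}{\sqrt{\mu\epsilon}}+\frac2\mu\ln\Big(1+\frac{\mu g^2}{\epsilon}\Big).
\]
Since $\mu g^2<0.1$, this proves the first assertion below. The second follows from $\ln(1+y^2)\le y$ for $y\ge0$. The third holds because the logarithmic term is $o(\epsilon^{-1/2})$ and does not depend on the channel.

\begin{theorem}
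\label{thm:upper}
For every physically degraded half-duplex relay channel with finite alphabets and every $B\ge3$, the loss $\epsilon=C-C_B$ is either zero or satisfies
\[
B-2\le\pi\kappa\sqrt{2/\epsilon}+4\kappa^2\ln\Big(1+\frac1{10\epsilon}\Big).
\]
In particular, $C-C_B\le110/(B-2)^2$ nats. Moreover, $C-C_B\le(2\pi^2\kappa^2+o(1))/B^2$ as $B\to\infty$, uniformly over these channels.
\end{theorem}

\section{Worst-Case Construction}
To show that Theorem~\ref{thm:upper} is asymptotically sharp, we first compute the loss of a smooth channel. We then construct smooth channels whose losses approach the bound.

\subsection{The loss of a regular channel}
Let $\phi(\lambda)=\Psi(\lambda,\lambda)$. Call a channel \emph{regular} if $\phi$ has a minimizer $\lambda_*\in(0,1)$ with two properties. First, on $\{\lambda\le\lambda'\}$, the function $\Psi$ agrees near $(\lambda_*,\lambda_*)$ with a twice continuously differentiable function. Second,
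\[
\sigma=\phi''(\lambda_*)>0,\qquad
\theta=-\frac{\partial\Psi}{\partial\lambda'}(\lambda_*,\lambda_*)>0.
\]
For such a channel, as $\lambda\le\lambda'$ both tend to $\lambda_*$,
\begin{equation}
\Psi(\lambda,\lambda')=C+\Big(\frac\sigma2+o(1)\Big)(\lambda-\lambda_*)^2-(\theta+o(1))(\lambda'-\lambda).
\label{eqn:taylor}
\end{equation}
Thus $\Psi(\lambda_*-u,\lambda_*)<C$ and $\Psi(\lambda_*,\lambda_*+u)<C$ for small $u>0$. By monotonicity,
\begin{equation}
\Psi(0,\lambda_*)<C,\qquad \Psi(\lambda_*,1)<C.
\label{eqn:ends}
\end{equation}

For small $\epsilon>0$, call a step \emph{admissible} if $\Psi\le C-\epsilon$ on it. Let $L(\epsilon)$ be the largest number of steps in a chain whose steps are all admissible. By Theorem~\ref{thm:CB} and the monotonicity of $C_B$, we have $C-C_B\ge\epsilon$ exactly when $B\le L(\epsilon)$. Put
\[
h(\lambda)=\frac{\epsilon+\frac\sigma2(\lambda-\lambda_*)^2}{\theta}.
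\]
Fix $\eta\in(0,1)$. We can choose a small interval $J=[\lambda_*-\Delta,\lambda_*+\Delta]\subset(0,1)$, independent of $\epsilon$, with the following properties.
\begin{enumerate}
\item A step from $\lambda$ that lies within $J$ is admissible if its length is at least $(1+\eta)h(\lambda)$, and only if its length is at least $(1-\eta)h(\lambda)$. This follows from (\ref{eqn:taylor}).
\item For $\lambda\in J$, the values of $h$ on $[\lambda,\lambda+2h(\lambda)]\cap J$ lie between $(1-\eta)h(\lambda)$ and $(1+\eta)h(\lambda)$. This follows from $|h'|\le\sigma\Delta/\theta$ on $J$.
\item Both $\Psi(0,\lambda_*-\Delta)$ and $\Psi(\lambda_*+\Delta,1)$ are less than $C$. This follows from (\ref{eqn:ends}) and continuity.
\end{enumerate}
As $\epsilon\to0$,
\[
S(\epsilon)=\int_J\frac{d\lambda}{h(\lambda)}\sim\pi\theta\sqrt{\frac{2}{\sigma\epsilon}}.
\]

Every admissible step within $J$ contributes at least $(1-\eta)/(1+\eta)$ to this integral. Outside $J$, the convex function $\phi$ exceeds $C$ by at least a positive constant. Since $\Psi(\lambda,\lambda')\ge\phi(\lambda)-(\lambda'-\lambda)\max_pr$, only a bounded number of steps of an admissible chain can start there. At most one step leaves $J$. Therefore
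\[
L(\epsilon)\le\frac{1+\eta}{1-\eta}\,S(\epsilon)+O(1).
\]

For the reverse bound, step from $0$ to $\lambda_*-\Delta$. Then take steps of length $(1+\eta)h(\lambda)$ from the current point $\lambda$ for as long as they stay in $J$, and finally step to $1$. All these steps are admissible for small $\epsilon$, by properties 1 and 3 and monotonicity. Each inner step, and the leftover part of $J$, contributes at most $(1+\eta)/(1-\eta)$ to the integral. Therefore
\[
L(\epsilon)\ge\frac{1-\eta}{1+\eta}\,S(\epsilon).
\]
As $\eta$ is arbitrary, $L(\epsilon)\sim\pi\theta\sqrt{2/(\sigma\epsilon)}$. Inverting this relation gives the following.

\begin{theorem}
\label{thm:regular}
For every regular channel, $\displaystyle\lim_{B\to\infty}B^2(C-C_B)=2\pi^2\theta^2/\sigma$.
\end{theorem}

Unequal block lengths are essential here. Suppose that $\tau_b=1/B$ for all $b$, with $B\ge2$. Averaging the cuts $k=1$ and $k=B$ in (\ref{eqn:primal}), with weights $\lambda_*$ and $1-\lambda_*$, bounds the rate by
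\[
\frac{\Psi(0,\lambda_*)+(B-2)C+\Psi(\lambda_*,1)}{B}.
\]
By (\ref{eqn:ends}), codes with equal blocks lose at least a constant times $1/B$ on every regular channel.

\subsection{Channels that approach the bound}
Our examples have, for $\lambda\le\lambda'$,
\begin{equation}
\Psi(\lambda,\lambda')=\max_{0\le a\le1}\{(1-a)c_d+(1-\lambda')ac_r+\lambda G(a)\},
\label{eqn:family}
\end{equation}
where $G$ is continuous, $G(0)=0$, and $G$ is smooth with $G''<0$ on $(0,1)$. Suppose that $\alpha,\lambda_*\in(0,1)$ satisfy
\begin{equation}
c_r=G(\alpha)/\alpha>0,\qquad c_d=(1-\lambda_*)c_r+\lambda_*G'(\alpha).
\label{eqn:match}
\end{equation}
Then $a=\alpha$ is the unique maximizer at $(\lambda_*,\lambda_*)$. By the implicit function theorem, the maximizer varies smoothly nearby. On the diagonal we have
\[
\phi'(\lambda)=G(a)-ac_r,\qquad \frac{da}{d\lambda}=\frac{c_r-G'(a)}{\lambda G''(a)}.
\]
Hence $\phi'(\lambda_*)=0$, $\theta=G(\alpha)$, and $\sigma=(c_r-G'(\alpha))^2/(\lambda_*|G''(\alpha)|)$. Strict concavity gives $c_r>G'(\alpha)$, so the channel is regular. Theorem~\ref{thm:regular} yields
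\begin{equation}
\lim_{B\to\infty}B^2(C-C_B)=
2\pi^2\lambda_*\,\frac{\alpha^2G(\alpha)^2\,|G''(\alpha)|}{(G(\alpha)-\alpha G'(\alpha))^2}.
\label{eqn:limit}
\end{equation}

A familiar instance is the noiseless binary cascade, with $(Y_1,Y)=(X_1,0)$ in the BC mode and $Y=X_2$ in the MA mode. Its capacity is $0.7729$ bits \cite{Lutz}. A relay that would transmit $0$ may as well listen, so (\ref{eqn:family}) holds with $c_d=0$, $c_r=\ln2$, and $G$ equal to the binary entropy function $H_2$. Here $\alpha\approx0.7729$ and $\lambda_*\approx0.3614$. The optimal loss is thus asymptotically about $4.6/B^2$ bits, against $0.77/B$ bits for the code of \cite{VWL}.

To approach the worst case, let $s=3.92\ldots$ attain the maximum in (\ref{eqn:main}). Let $X_1\in\mathbb Z_8$, let the relay control only its state, and let $Y=(Y',Y'')\in\{0,1\}\times\mathbb Z_8$.
\begin{itemize}
\item In the BC mode, $Y_1=X_1+N_1$, $Y'=0$, and $Y''$ is uniform and independent of $(X_1,Y_1)$.
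\item In the MA mode, $Y''=X_1+N$, and independently $Y'=1$ with probability $s/(1+s)$.
\end{itemize}
The noises $N_1$ and $N$ take values in $\mathbb Z_8$ and are independent of the inputs. The BC component is physically degraded. By choosing the noise laws, we can give $c_r=\ln8-H(N_1)$ and $c_d=\ln8-H(N)$ any values in $[0,\ln8]$.

When the listening probability is $a$, the mutual information $I(X_3;Y')$ equals
\[
G(a)=H_2\Big(\frac{(1-a)s}{1+s}\Big)-(1-a)H_2\Big(\frac{s}{1+s}\Big).
\]
Every input with that listening probability satisfies
\[
d\le(1-a)c_d,\qquad d+r\le(1-a)c_d+ac_r,\qquad d+f\le(1-a)c_d+G(a).
\]
The last bound uses $H(Y)\le H(Y')+\ln8$. All three hold with equality when $X_1$ is uniform in both modes. Since $\Psi$ maximizes the nonnegative combination
\[
(\lambda'-\lambda)d+(1-\lambda')(d+r)+\lambda(d+f),
\]
we obtain (\ref{eqn:family}).

This $G$ has $G''<0$ on $(0,1)$ and is smooth at $0$, with $G'(0)=\ln(1+s)$ and $G''(0)=-s$. Fix $\lambda_*\in(0,1)$ and a small $\alpha>0$, and define $c_r$ and $c_d$ by (\ref{eqn:match}). Both tend to $\ln(1+s)\in(0,\ln8)$ as $\alpha\to0$, so the channel exists for small $\alpha$. Moreover,
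\[
G(\alpha)\sim\alpha\ln(1+s),\qquad G(\alpha)-\alpha G'(\alpha)\sim s\alpha^2/2.
\]
The right side of (\ref{eqn:limit}) therefore tends to
\[
2\pi^2\lambda_*\,\frac{4\ln^2(1+s)}{s}=2\pi^2\lambda_*\kappa^2.
\]
We may take $\lambda_*$ arbitrarily close to $1$. Together with Theorem~\ref{thm:upper}, this proves the main result.

\begin{theorem}
With the supremum taken over all physically degraded half-duplex relay channels with finite alphabets,
\[
\lim_{B\to\infty}B^2\sup\,(C-C_B)=2\pi^2\kappa^2\approx51.1\ \text{nats}\approx73.8\ \text{bits}.
\]
\end{theorem}

\section{Deterministic Schedules and the Flow-Oriented Method}
Let $C_{\rm det}$ be the maximum over $p$ of the right side of (\ref{eqn:two}). This is the deterministic-schedule capacity given in \cite{VWL}. The code of Section~\ref{sec:ach} attains it with two blocks, but the destination must keep its observations from the first block until the second has been decoded.

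It is claimed in \cite{VWL} that the same rate can be reached by decoding the two blocks separately. In that flow-oriented method, a broadcast code carries distinct flows to the destination and the relay, and a multiple access code then carries the relayed flow and a new flow from the source. The best rate of the method is
\[
C_{\rm flow}=\sup\big\{aR_1+(1-a)R_1'+\min\big(aR_2,(1-a)R_2'\big)\big\}.
\]
Here $0\le a\le1$, and $(R_1,R_2)$ is a pair of rates to the destination and the relay in the capacity region of the BC component. The pair $(R_1',R_2')$ is achievable from the source and the relay over the MA component, where the source also knows the relayed flow.

The claim fails because the BC rate pair used in \cite{VWL} need not lie in the BC capacity region, a difficulty noted there only for the Gaussian case. For an example, take binary inputs and measure rates in bits. In the BC mode, let $Y_1=X_1$, and let $Y$ be $X_1$ erased with probability $1/2$. In the MA mode, let $Y=X_2$. Then
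\[
C_{\rm det}=\max_\alpha\min(\alpha,1-\alpha/2)=2/3.
\]
By the degraded broadcast channel theorem \cite[Ch.~5]{EK}, there is an auxiliary variable $U$ with $R_1\le I(U;Y)=I(U;X_1)/2$ and $R_2\le H(X_1|U)$. Hence $2R_1+R_2\le1$. Also $R_1'=0$ and $R_2'\le1$. Bounding the minimum by the average shows that every flow-oriented rate is at most
\[
a(R_1+R_2/2)+(1-a)/2\le1/2=\tfrac34C_{\rm det}.
\]

No channel is worse. Take a pmf attaining $C_{\rm det}$, and write
\begin{align*}
A&=I(X_1;Y_1|X_3=l),& A_0&=I(X_1;Y|X_3=l),\\
T&=I(X_1,X_2;Y|X_3=t),& T_0&=I(X_1;Y|X_2,X_3=t).
\end{align*}
Then
\[
C_{\rm det}=\min\{\alpha A+(1-\alpha)T_0,\ \alpha A_0+(1-\alpha)T\}.
\]
Using one mode alone gives $C_{\rm flow}\ge\max(A_0,T_0)$. We may assume that $C_{\rm det}>C_{\rm flow}$, which forces $A,T>C_{\rm flow}$. The BC pair $(0,A)$ is achievable, and so is the MA pair $(T_0,T-T_0)$, by superposition coding. Balancing the flow through the relay gives
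\[
C_{\rm flow}\ge\frac{AT}{A+T-T_0}>0.
\]
Choose units so that $C_{\rm flow}=1$, and put $x=A-1>0$ and $y=T-1>0$. The last inequality says that $xy\le1-T_0\le1$. Consequently
\[
C_{\rm det}-1\le\min\{\alpha x-(1-\alpha)xy,\ (1-\alpha)y\}
\le\frac{xy}{x+y+xy}\le\frac{\sqrt{xy}}{2+\sqrt{xy}}\le\frac13,
\]
where the second inequality comes from maximizing over $\alpha$.

\begin{theorem}
Every physically degraded half-duplex relay channel with finite alphabets satisfies $C_{\rm flow}\ge\frac34C_{\rm det}$. Equality holds for the erasure example above.
\end{theorem}

\section{Full-Duplex, Non-degraded, and Gaussian Channels}
\label{sec:other}
The argument of Section~\ref{sec:outer} applies to any discrete memoryless relay channel if $r$ is defined as $I(X_1;Y_1|V,Y)$. Consider a full-duplex cascade of two noiseless links, each of capacity $C$. Here $d=0$ and $r,f\le C$. Choosing $k$ in (\ref{eqn:primal}) to be a longest block gives $C_B\le(1-1/B)C$, so the usual code with equal blocks is optimal. Theorem~\ref{thm:upper} therefore does not extend to degraded full-duplex channels. Its proof relies on the ability of a half-duplex relay to trade reception for transmission by changing its listening probability.

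For half-duplex channels that are not physically degraded, the same outer bound holds, but the code of Section~\ref{sec:ach} need not meet it. We have not determined $C_B$ for these channels, nor for Gaussian channels with power constraints.

\end{document}
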